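# SHARP BOUNDS ON STEP SIZE OSCILLATION IN THE MALITSKY–SEMENOV EXTRAGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The variable-step form of the Malitsky–Semenov algorithm is studied for solvable variational inequalities with a monotone Lipschitz mapping in a Hilbert space. Contrary to a comment in the original paper, it can cycle, even on a linear program. Weak convergence is proved for sufficiently small steps from a range of fixed relative width, provided that neighboring steps differ by at most a fixed factor less than $(3+\sqrt5)/2$. At this factor, cycles occur however small the steps are. For the corresponding Popov algorithm, which projects onto the admissible set instead of a half-space, the sharp factor is $2+\sqrt3$.*

**Keywords:** *variational inequality, monotone mapping, subgradient extragradient method, variable step size, weak convergence.*

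## PROBLEM STATEMENT

Throughout, $C$ is a closed convex subset of a real Hilbert space $H$, and $A:H\to H$ is monotone and $L$-Lipschitz, $L>0$. We assume that the problem

$$\text{find } x\in C:\ (Ax,y-x)\ge 0\quad \forall y\in C \tag{1}$$

has a nonempty solution set $VI(A,C)$.

An iteration of the extragradient method [1] uses two values of $A$ and two projections onto $C$. Popov [2] dispensed with one of the values, and Censor, Gibali, and Reich [3] replaced one of the projections by a projection onto a half-space. Malitsky and Semenov [4] achieved both savings at once and proved weak convergence for a constant step $\lambda<1/(3L)$. They also proposed the variable-step process

$$\begin{cases}H_n=\{z\in H:(x_n-\lambda_{n-1}Ay_{n-1}-y_n,\,z-y_n)\le0\},\\ x_{n+1}=P_{H_n}(x_n-\lambda_nAy_n),\\ y_{n+1}=P_C(x_{n+1}-\lambda_nAy_n),\end{cases} \tag{2}$$

in which $\lambda_n$ can be chosen after $Ay_n$ has been computed. Comment 1 of [4] asserts, without proof, that (2) converges whenever $0<\inf\lambda_n\le\sup\lambda_n<1/(3L)$.

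Example 1 below shows that this assertion is false. Two questions arise. How much may the steps oscillate? Does the answer depend on the use of $H_n$ in place of $C$?

We consider steps that satisfy

$$0<a\le\lambda_n\le b,\qquad (\lambda_n-\lambda_{n-1})^2\le\theta\,\lambda_n\lambda_{n-1}. \tag{3}$$

The value $\theta=1$ allows neighboring steps to differ by the factor $\varphi^2=(3+\sqrt5)/2$, where $\varphi$ is the golden ratio. The value $\theta=2$ allows the factor $2+\sqrt3$.

We prove that process (2) converges if $\theta<1$, and that the same process with $C$ in place of $H_n$ converges if $\theta<2$. In both cases $bL$ must lie below a positive constant determined by $\theta$ and $a/b$ (Theorem 1). For $b/a<\varphi^2$, we give an explicit bound on $bL$ (Theorem 2). At $\theta=1$ and $\theta=2$, respectively, convergence can fail for arbitrarily small $bL$ (Theorem 3). Thus the half-space, which costs nothing in the analysis of [4], halves the admissible value of $\theta$.

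Earlier results on variable steps concern related schemes. For $C=H$, process (2) is the reflected gradient method [5] with variable steps. Shehu [6] treats a method of this type for steps of bounded variation, which excludes persistent oscillation. Malitsky and Tam [7] allow arbitrary steps from a compact subset of $(0,1/(2L))$, but their method weights the correction term by the previous step. The adaptive methods of [5, 8, 9] limit the growth of the steps by sufficient conditions. For constant steps, Ou, Themelis, and Latafat [9] find the exact range of the reflection coefficient, with a rotation as the counterexample. We use the same standard test problem in Theorem 3(b), whereas the bound $\theta=1$ is caused by the constraints. We know of no earlier counterexample to the comment in [4] and of no sharp condition for (2).

## AUXILIARY STATEMENTS

For $y\in C$, let $N_C(y)=\{u:(u,x-y)\le0\ \forall x\in C\}$ be the normal cone. We use the following standard facts [10]. The mapping $N_C$ is monotone, the projection $P_C$ is nonexpansive, and

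$$y=P_Cx\iff y\in C,\ x-y\in N_C(y). \tag{4}$$

A point $z\in C$ solves (1) if and only if $(Ax,x-z)\ge0$ for all $x\in C$.

**LEMMA 1** (Opial; see [10]). Let $S\subseteq H$ be nonempty. If $\lim\|x_n-z\|$ exists for each $z\in S$ and all weak subsequential limits of $(x_n)$ lie in $S$, then $(x_n)$ converges weakly to a point of $S$.

For $\tau>0$ and $y\in C$, introduce the residual and Fukushima's regularized gap function [11]:

$$Ry=\frac{y-P_C(y-\tau Ay)}{\tau},\qquad G(y)=\max_{x\in C}\Big\{(Ay,y-x)-\frac{\|y-x\|^2}{2\tau}\Big\}\ge0.$$

The maximum is attained at $x=y-\tau Ry$.

**LEMMA 2.** Let $y,y'\in C$ and $v-Ay\in N_C(y)$. Then

$$(v-Ry,Ry)\ge0,\quad\text{and hence}\quad\|Ry\|\le\|v\|, \tag{5}$$

$$\|Ry-Ry'\|\le(2/\tau+L)\|y-y'\|, \tag{6}$$

$$(Ay-Ry',y-y')\le G(y)-G(y')+\tau L\|Ry'\|\|y-y'\|+\frac{\|y-y'\|^2}{2\tau}. \tag{7}$$

**Proof.** By (4), $Ry-Ay\in N_C(y-\tau Ry)$, so the monotonicity of $N_C$ gives (5). Inequality (6) follows from the nonexpansiveness of $P_C$. Taking $x=y'-\tau Ry'$ in the definition of $G(y)$, we get

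$$G(y)-G(y')\ge\tau(Ay-Ay',Ry')+(Ay-Ry',y-y')-\frac{\|y-y'\|^2}{2\tau},$$

which implies (7). ∎

**LEMMA 3.** Let $0<r\le1$ and $(1-r)^2\le r$, and let $p,e\in H$ satisfy $\|p\|^2\le(1-r)(p,e)$. Then

$$\|p+re\|+\|p-re\|\le2\sqrt r\,\|e\|.$$

**Proof.** We may assume $\|e\|=1$. Then $\xi=(p,e)\in[0,1-r]$. By the Cauchy inequality,

$$(\|p+re\|+\|p-re\|)^2\le\frac{2\|p+re\|^2}{2-r}+\frac{2\|p-re\|^2}{r}\le\frac{2(r^2+(1+r)\xi)}{2-r}+\frac{2(r^2+(1-3r)\xi)}{r}.$$

The last expression is affine in $\xi$. Its values at $\xi=0$ and $\xi=1-r$ are

$$\frac{4r}{2-r}\qquad\text{and}\qquad 4r+\frac{4(1-r)((1-r)^2-r)}{r(2-r)},$$

and neither exceeds $4r$. ∎

## ALGORITHM DESCRIPTION

Both algorithms start from $x_0,y_0\in C$, use steps $\lambda_n\in[a,b]$ with $a>0$, and compute

$$x_{n+1}=P_{Q_n}(x_n-\lambda_nAy_n),\qquad y_{n+1}=P_C(x_{n+1}-\lambda_nAy_n),\qquad n\ge0.$$

**Algorithm 1** (Malitsky–Semenov). Take $Q_0=C$ and $Q_n=H_n$ for $n\ge1$, with $H_n$ from (2).

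**Algorithm 2** (Popov). Take $Q_n=C$ for all $n$.

By (4), $C\subseteq Q_n\subseteq H_n$ for $n\ge1$ in both cases.

**Example 1.** Let $C=\mathbb R^2_+$ and $Ax\equiv(1,1)$, so that the only solution is $0$. Let the steps be $19,84,19,84,\dots$ The assumptions of [4, Comment 1] hold with $L=1/300$. From $x_0=y_0=(40,0)$, Algorithm 1 produces the following values.

| $n$ | $x_n$ | $y_n$ | $H_n$ |
|---|---|---|---|
| 1 | $(21,0)$ | $(2,0)$ | $z_2\ge0$ |
| 2 | $(-63,0)$ | $(0,0)$ | $7z_1+4z_2\ge0$ |
| 3 | $(-12,21)$ | $(0,2)$ | $z_1\ge0$ |
| 4 | $(0,-63)$ | $(0,0)$ | $4z_1+7z_2\ge0$ |

The fourth row is the second with the coordinates interchanged. Hence both sequences cycle with period four.

For $n\ge1$, put

$$e_n=x_n-y_n,\qquad p_n=x_{n+1}-y_n,\qquad \delta_n=Ay_n-Ay_{n-1},\qquad r_n=\lambda_n/\lambda_{n-1},$$

$$w_n=\frac{e_n}{\lambda_{n-1}},\qquad v_n=\frac{x_n-x_{n+1}}{\lambda_n},\qquad q_n=r_ne_n+\lambda_n\delta_n,\qquad \pi_n=e_n-q_n.$$

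Then

$$p_n=\lambda_{n-1}w_n-\lambda_nv_n,\qquad \pi_n=(\lambda_{n-1}-\lambda_n)w_n-\lambda_n\delta_n,\qquad y_{n+1}-y_n=p_n-e_{n+1}. \tag{8}$$

Characterization (4) gives

$$w_n+\delta_n-Ay_n\in N_C(y_n),\qquad v_n-Ay_n\in\begin{cases}N_C(y_n)&\text{in Algorithm 1},\\ N_C(x_{n+1})&\text{in Algorithm 2}.\end{cases} \tag{9}$$

For Algorithm 1, we used that $v_n-Ay_n$ is a nonnegative multiple of the vector defining $H_n$.

**LEMMA 4.** For both algorithms, all $n\ge1$, and all $z\in VI(A,C)$,

$$\|p_n\|^2\le(p_n,\pi_n),\quad\text{and hence}\quad\|p_n\|\le\|\pi_n\|, \tag{10}$$

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\|e_n\|^2+\|\pi_n\|^2, \tag{11}$$

$$2\|e_{n+1}\|\le\|p_n+q_n\|+\|p_n-q_n\|, \tag{12}$$

$$\|e_{n+1}\|\le\|e_n\|+\|p_n\|. \tag{13}$$

For Algorithm 2, we also have $\|w_{n+1}\|\le\|v_n\|$.

**Proof.** The inclusions $x_{n+1}\in H_n$ and $y_n\in Q_n$ yield, respectively, the two inequalities

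$$(q_n,p_n)\le\lambda_n(Ay_n,p_n)\le(e_n-p_n,p_n).$$

This proves (10). Next we argue as in [4, Lemma 3]. Since $z\in Q_n$ and $(Ay_n,y_n-z)\ge0$,

$$\begin{aligned}\|x_{n+1}-z\|^2-\|x_n-z\|^2&\le-\|x_n-x_{n+1}\|^2-2\lambda_n(Ay_n,x_{n+1}-z)\\&\le-\|e_n-p_n\|^2-2(q_n,p_n)\\&=-\|e_n\|^2+\|\pi_n\|^2-\|\pi_n-p_n\|^2.\end{aligned}$$

This proves (11).

The inequality $(x-p,x-q)\le0$ describes the ball with diameter $[p,q]$, so it implies $2\|x\|\le\|p+q\|+\|p-q\|$. We have $w_{n+1}-Ay_n\in N_C(y_{n+1})$. The first inclusion in (9) and the monotonicity of $N_C$ give $(e_{n+1}-p_n,e_{n+1}-q_n)\le0$, whence (12).

In Algorithm 1, the second inclusion in (9) gives the same inequality with $e_n-p_n$ in place of $q_n$, and (13) follows. In Algorithm 2, nonexpansiveness gives $\|e_{n+1}\|\le\|x_n-x_{n+1}\|$, which proves both (13) and the last assertion. ∎

By (8) and (10), for $n\ge2$,

$$\|\delta_n\|\le L(\|e_n\|+\|\pi_{n-1}\|),\qquad\|\pi_n\|\le|1-r_n|\|e_n\|+\lambda_n\|\delta_n\|. \tag{14}$$

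If $bL\le1/2$, then $\|\pi_n\|^2\le2(1+b/a)^2\|e_n\|^2+\frac12\|\pi_{n-1}\|^2$. Consequently,

$$\sum_{n=1}^M\|\pi_n\|^2\le4(1+b/a)^2S_M+2\|\pi_1\|^2,\qquad\text{where } S_M=\sum_{n=1}^M\|e_n\|^2. \tag{15}$$

**LEMMA 5.** If $bL\le1/2$ and $\sup_MS_M<\infty$, then $(x_n)$ and $(y_n)$ converge weakly to the same solution of (1).

**Proof.** By (11) and (15), $\lim\|x_n-z\|$ exists for every solution $z$. Moreover, $e_n\to0$ and $w_n+\delta_n\to0$. For $x\in C$, monotonicity and (9) give

$$(Ax,x-y_n)\ge(Ay_n,x-y_n)\ge(w_n+\delta_n,x-y_n)\to0.$$

Thus every weak subsequential limit of $(y_n)$, and hence of $(x_n)$, solves (1). It remains to apply Lemma 1. ∎

## MAIN RESULT

**THEOREM 1.** Let the steps satisfy (3), where $\theta<1$ for Algorithm 1 and $\theta<2$ for Algorithm 2. There is $c>0$, depending only on $\theta$ and $a/b$, such that for $bL\le c$ the sequences $(x_n)$ and $(y_n)$ converge weakly to the same solution of (1).

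When $r_n>2$, inequality (11) permits the distance to a solution to grow, however small $bL$ is. To offset this growth by the gains at other iterations, we show that $w_n$ is close on average to a slowly varying residual $Ry_n$.

**Proof.** Replacing $(A,\lambda_n)$ by $(bA,\lambda_n/b)$ does not change the iterates, so we assume $b=1$. Write $L=\varepsilon^4$, where we may suppose $\varepsilon\le1/2$. We apply Lemma 2 with $\tau=\varepsilon^{-2}$. Then $\tau L=\varepsilon^2$, and $R$ is $3\varepsilon^2$-Lipschitz.

*Step 1. Conventions.* Below, $K$ denotes constants depending only on $a$ and $\theta$, and $\gamma$ denotes positive absolute constants. Constants $B$ may depend on everything except $M$. For real sequences, write $\alpha_n\preceq\beta_n$ if

$$\sum_{n=1}^M(\alpha_n-\beta_n)\le K\varepsilon^\gamma S_M+B\quad\text{for all }M.$$

The symbol $o_n$ stands for any real sequence with $|o_n|\preceq0$. A sequence of vectors $(f_n)$ is *small* if $\|f_n\|^2\preceq0$. It is *moderate* if $\sum_{n=1}^M\|f_n\|^2\le KS_M+B$ for all $M$. We use three rules.

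(i) If $(f_n)$ is small and $(h_n)$ is moderate, then $(f_n,h_n)=o_n$. Indeed, $2|(f_n,h_n)|\le\varepsilon^{-\gamma/2}\|f_n\|^2+\varepsilon^{\gamma/2}\|h_n\|^2$.

(ii) If $\alpha_n\ge0$, then $\alpha_n-\alpha_{n+1}\preceq0$.

(iii) If $\alpha_n\ge o_n$ for each $n$ and $\lambda_n\alpha_n\preceq0$, then $\alpha_n=o_n$. Indeed, $a|\alpha_n|\le\lambda_n\alpha_n+2|o_n|$.

By (8), (10), and (13)–(15), the sequences $e_n$, $\pi_n$, $p_n$, $e_{n+1}$, $w_n$, $v_n$, and $y_{n+1}-y_n$ are moderate, and $\delta_n$ is small. In particular, $S_{M+1}\le KS_M+B$, so all these notions are preserved when the index is shifted by one.

It suffices to prove that $(e_n)$ is small. Then $S_M\le K\varepsilon^\gamma S_M+B$, and Lemma 5 applies as soon as $K\varepsilon^\gamma<1$.

*Step 2. The residual.* Put

$$m_n=Ry_n,\qquad\tilde v_n=v_n-m_n,\qquad\tilde w_n=w_n-m_n.$$

By (5) and (9), $\|m_n\|\le\|w_n+\delta_n\|$, so $(m_n)$ is moderate. By (6), so is $\varepsilon^{-2}(m_{n+1}-m_n)$. Relations (5) and (9) also give

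$$(\tilde v_n,m_n)\ge o_n,\qquad(\tilde w_n,m_n)\ge o_n. \tag{16}$$

To obtain the first inequality for Algorithm 2, apply (5) at $x_{n+1}$ and note that $Ax_{n+1}-Ay_n$ and $Rx_{n+1}-m_n$ are small.

Let $(u_n)$ be any sequence in $C$ for which $u_{n+1}-u_n$ and $\varepsilon(u_n-y_n)$ are moderate. Then $Au_n-Ay_n$ and $Ru_{n+1}-m_n$ are small. Hence (7) and rule (ii) yield

$$(Ay_n-m_n,u_n-u_{n+1})\le G(u_n)-G(u_{n+1})+o_n\preceq0. \tag{17}$$

*Step 3. In Algorithm 2, $(\tilde w_n)$ is small.* Here $x_n\in C$, so we can take $u_n=x_n$ in (17). By (9), $(v_n-Ay_n,v_n)\le0$. Therefore,

$$\lambda_n\big(\|\tilde v_n\|^2+(\tilde v_n,m_n)\big)=\lambda_n(\tilde v_n,v_n)\preceq0.$$

By (16) and rule (iii), $(\tilde v_n)$ is small. Using $\|w_{n+1}\|\le\|v_n\|$ and (16), we obtain

$$\|\tilde w_{n+1}\|^2=\|w_{n+1}\|^2-\|m_{n+1}\|^2-2(\tilde w_{n+1},m_{n+1})\le\|v_n\|^2-\|m_n\|^2+o_n=o_n.$$

*Step 4. In Algorithm 1, the deviations are almost orthogonal to $m_n$.* The points $x_n$ may now lie outside $C$, so we use averages of the points $y_n$ instead. Define

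$$u_1=y_1,\qquad\mu_n=\varepsilon(u_n-y_n),\qquad u_{n+1}=u_n-\lambda_n\mu_n.$$

By convexity, $u_n\in C$. Since

$$\|\mu_{n+1}\|\le(1-\varepsilon a)\|\mu_n\|+\varepsilon\|y_{n+1}-y_n\|,$$

we have $\sum_{n\le M}\|\mu_n\|^2\le a^{-2}\sum_{n\le M}\|y_{n+1}-y_n\|^2$. Thus $(\mu_n)$ is moderate, and (17) gives $\lambda_n(Ay_n-m_n,\mu_n)\preceq0$. Both normal vectors in (9) have a nonpositive scalar product with $\mu_n$. It follows that

$$\lambda_n(\tilde v_n,\mu_n)\preceq0,\qquad\lambda_n(\tilde w_n,\mu_n)\preceq0. \tag{18}$$

Put $\zeta_n=\varepsilon(u_n-x_n)-m_n=\mu_n-m_n-\varepsilon e_n$. Then

$$\frac{\zeta_n-\zeta_{n+1}}{\varepsilon}=\lambda_n(\mu_n-v_n)+\frac{m_{n+1}-m_n}{\varepsilon}.$$

The first term on the right is moderate and the second is small. In particular, $\frac12(\zeta_n+\zeta_{n+1})$ differs from $\mu_n-m_n$ by a small sequence. Therefore,

$$\lambda_n(\mu_n-v_n,\mu_n-m_n)=\frac{\|\zeta_n\|^2-\|\zeta_{n+1}\|^2}{2\varepsilon}+o_n\preceq0.$$

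Adding the first relation in (18), we find

$$\lambda_n\big(\|\mu_n-m_n\|^2+(\tilde v_n,m_n)\big)\preceq0.$$

By (16) and rule (iii), $\mu_n-m_n$ is small. We can thus replace $\mu_n$ by $m_n$ in (18). Another application of (16) and rule (iii) gives

$$(\tilde v_n,m_n)=o_n,\qquad(\tilde w_n,m_n)=o_n. \tag{19}$$

*Step 5. In Algorithm 1, $(\tilde w_n)$ is small.* Put

$$d_n=\lambda_{n-1}-\lambda_n,\qquad\tilde p_n=p_n-d_nm_n=\lambda_{n-1}\tilde w_n-\lambda_n\tilde v_n.$$

By (8) and (19),

$$\|p_n\|^2=\|\tilde p_n\|^2+d_n^2\|m_n\|^2+o_n,\qquad\|\pi_n\|^2=d_n^2\|\tilde w_n\|^2+d_n^2\|m_n\|^2+o_n.$$

Hence (10) and (3) imply

$$\|\tilde p_n\|^2/\lambda_n\le\theta\lambda_{n-1}\|\tilde w_n\|^2+o_n. \tag{20}$$

Now take $u_n=y_n$ in (17) and add the inequality $(w_{n+1}-Ay_n,y_n-y_{n+1})\le0$. Since $m_{n+1}-m_n$ is small, we get $(\tilde w_{n+1},\lambda_nw_{n+1}-p_n)\preceq0$. In view of (19), this becomes

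$$\lambda_n\|\tilde w_{n+1}\|^2-(\tilde w_{n+1},\tilde p_n)\preceq0.$$

Also, $2(\tilde w_{n+1},\tilde p_n)\le\lambda_n\|\tilde w_{n+1}\|^2+\|\tilde p_n\|^2/\lambda_n$. Together with rule (ii) and (20), this yields

$$\lambda_{n-1}\|\tilde w_n\|^2\preceq\lambda_n\|\tilde w_{n+1}\|^2\preceq\|\tilde p_n\|^2/\lambda_n\preceq\theta\lambda_{n-1}\|\tilde w_n\|^2.$$

Since $\theta<1$, the sequence $(\tilde w_n)$ is small.

*Step 6. Conclusion for both algorithms.* Fix a solution $z$, and keep the notation $d_n=\lambda_{n-1}-\lambda_n$. As $(\tilde w_n)$ and $(\delta_n)$ are small, (11) gives

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-(\lambda_{n-1}^2-d_n^2)\|m_n\|^2+o_n.$$

By (3),

$$2(\lambda_{n-1}^2-d_n^2)=\lambda_{n-1}^2-\lambda_n^2+2\lambda_n\lambda_{n-1}-d_n^2\ge\lambda_{n-1}^2-\lambda_n^2+(2-\theta)a^2.$$

Put $W_n=2\|x_n-z\|^2+(1-\lambda_{n-1}^2)\|m_n\|^2\ge0$. Since $\|m_{n+1}\|^2=\|m_n\|^2+o_n$, we obtain

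$$(2-\theta)a^2\|m_n\|^2\le W_n-W_{n+1}+o_n\preceq0.$$

Since $\theta<2$, the sequence $(m_n)$ is small. Hence so is $e_n=\lambda_{n-1}(m_n+\tilde w_n)$. ∎

If the whole range of the steps is narrower than the critical factor, a Lyapunov function gives an explicit bound.

**THEOREM 2.** Let $0<a\le b$ and

$$2bL+\sqrt{\Big(1-\frac ab\Big)\Big(2-\frac ab\Big)}<1. \tag{21}$$

Then, for arbitrary steps $\lambda_n\in[a,b]$, the sequences $(x_n)$ and $(y_n)$ of either algorithm converge weakly to the same solution of (1).

The square root in (21) is less than one exactly when $b/a<\varphi^2$.

**Proof.** Denote the square root by $\kappa$. Put $\ell=bL$, $t=a/b$, and $\psi(s)=s-(1-s)^2$. Then $\psi(t)=1-\kappa^2>0$, and $\psi(s)/s$ increases on $(0,1]$.

Let $\beta_n=b/\lambda_{n-1}\in[1,1/t]$. Fix $n\ge2$ and write $r=r_n=\beta_n/\beta_{n+1}$, $\eta=\lambda_n\|\delta_n\|$, and $\chi=\max\{r,\sqrt r\}$. We claim that

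$$\|e_{n+1}\|\le\chi\|e_n\|+\sqrt2\,\eta,\qquad(\beta_{n+1}-1)\chi^2+(1-r)^2\le\kappa^2\beta_n. \tag{22}$$

Suppose $r>1$. The first inequality follows from (10), (13), and (14). The left side of the second equals $(\beta_n-2)r+1$, which is affine in $r\in[1,\beta_n]$. Its endpoint values satisfy

$$\beta_n-1\le(1-t)\beta_n\le\kappa^2\beta_n,\qquad(\beta_n-1)^2\le\Big(1-\frac{\psi(t)}t\Big)\beta_n\le\kappa^2\beta_n.$$

Suppose $r\le1$. Then $r\ge t$ and $\psi(r)\ge(r/t)\psi(t)\ge\beta_n\psi(t)>0$. The left side of the second inequality equals $\beta_n-\psi(r)$, so it does not exceed $\kappa^2\beta_n$.

To prove the first inequality in this case, use (10) to write $2p_n=\pi_n+\|\pi_n\|h$ with $\|h\|\le1$. Define $p$ by $2p=(1-r)(e_n+\|e_n\|h)$. Then $p$ and $e_n$ satisfy the assumptions of Lemma 3. The vectors $f=p_n-p$ and $g=q_n-re_n$ have norms at most $\eta$, so $\|f+g\|+\|f-g\|\le2\sqrt2\,\eta$. Now (12) and Lemma 3 complete the proof of (22).

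By (14), (22), and the triangle inequality in $\mathbb R^2$,

$$\sqrt{(\beta_{n+1}-1)\|e_{n+1}\|^2+\|\pi_n\|^2}\le\kappa\sqrt{\beta_n}\,\|e_n\|+\sqrt{2\beta_{n+1}-1}\,\eta.$$

The last term is at most $\beta_{n+1}\eta=b\|\delta_n\|\le\ell\|e_n\|+\ell\|\pi_{n-1}\|$. Since $\kappa+2\ell<1$, the Cauchy inequality gives

$$(\beta_{n+1}-1)\|e_{n+1}\|^2+\|\pi_n\|^2\le(\kappa\beta_n+\ell)\|e_n\|^2+\ell\|\pi_{n-1}\|^2.$$

Add (11) multiplied by $1-\ell$. For the nonnegative quantity

$$V_n=(1-\ell)\|x_n-z\|^2+(\beta_n-1)\|e_n\|^2+\ell\|\pi_{n-1}\|^2,$$

we obtain $V_{n+1}\le V_n-(1-\kappa-2\ell)\|e_n\|^2$. Hence Lemma 5 applies. ∎

We now show that neither bound on $\theta$ in Theorem 1 can be improved, even by allowing equality.

**THEOREM 3.** Let $L>0$ and $\lambda>0$ be arbitrary.

(a) Let the steps be $\lambda,\varphi^2\lambda,\lambda,\varphi^2\lambda,\dots$, so that $\theta=1$. There are a polyhedron $C\subset\mathbb R^3$, a monotone affine $L$-Lipschitz mapping $A$ with $VI(A,C)\ne\varnothing$, and points $x_0,y_0\in C$ for which Algorithm 1 generates a nonconstant periodic sequence $(y_n)$.

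(b) Let $\rho=2+\sqrt3$, and let the steps repeat the block $\lambda,\rho\lambda,\lambda,\lambda/\rho$, so that $\theta=2$. Let $C=H=\mathbb R^2$, and let $A$ be $L$ times the rotation by a right angle. Then Algorithm 2 generates an unbounded sequence $(x_n)$ from some initial points.

**Proof.** By rescaling $A$, we may take $\lambda=1$. We identify $\mathbb R^2$ with $\mathbb C$ and keep the real scalar product.

(a) We construct a cycle in $\mathbb C\times\mathbb R$ and then show that the algorithm can enter it. Extend the steps periodically to $n\in\mathbb Z$. Call a sequence *antiperiodic* if $f_{n+2}=-f_n$; it is then determined by $f_0$ and $f_1$.

*Limiting data.* Let $Z=L(1+i)/2$, and define antiperiodic sequences by

$$\sigma_0=\varphi^2-Z,\qquad\sigma_1=\varphi^{-1}-\varphi^3Z,\qquad\gamma_n=Z\sigma_n.$$

Since $Z$ is not real, $\sigma_0$ and $\sigma_1$ are linearly independent over $\mathbb R$. Choose $\xi\in\mathbb C$ with $(\xi,\sigma_0)=1$ and $(\xi,\sigma_1)=2$. For $N>0$, define an antiperiodic sequence $(k_n)$ and a 2-periodic real sequence $(h_n)$ by

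$$k_0=N\xi,\qquad k_1=\varphi N\xi-(\sigma_1-\sigma_0+2\gamma_0+\varphi^2\gamma_1),\qquad h_0=0,\qquad h_1=\tfrac32N.$$

Then

$$\sigma_{n+1}-\sigma_n=\lambda_{n-1}\gamma_{n-1}-2\lambda_n\gamma_n+(\lambda_{n-1}-\lambda_n)k_n-\lambda_nk_{n+1}. \tag{23}$$

Indeed, because $\varphi^2-1=\varphi$, the case $n=0$ is the definition of $k_1$. For $n=1$, the last two terms equal $\varphi(\varphi k_0-k_1)$, and (23) reduces to the identity $\sigma_0(\varphi^{-1}-\varphi^3Z)=\sigma_1(\varphi^2-Z)$. The other cases follow by antiperiodicity.

Fix $N$ so large that

$$h_j-h_n-(k_n,\sigma_j-\sigma_n)>0\quad\text{for }j\not\equiv n\pmod4. \tag{24}$$

To see that this is possible, divide the left side by $N$ and let $N\to\infty$. For $n=0$ and $j=1,2,3$, the limits are $\frac12,\,2,\,\frac92$. For $n=1$ and $j=2,3,4$, they are $3\varphi-\frac32,\,4\varphi,\,\varphi-\frac32$. All six are positive, and the remaining cases follow by symmetry.

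*The cycle.* For $\varepsilon>0$, put

$$g_n=(\varepsilon\gamma_n,1),\qquad\nu_n=(\varepsilon k_n,-1),$$

$$t_n=\frac{(\lambda_ng_n-\lambda_{n-1}g_{n-1},\nu_n)}{\|\nu_n\|^2},\qquad\alpha_{n+1}=t_n+2\lambda_n-\lambda_{n-1}+\varepsilon^2(h_{n+1}-h_n).$$

The sequences $(t_n)$ and $(\alpha_n)$ are 2-periodic. As $\varepsilon\to0$, we have $t_n\to\lambda_{n-1}-\lambda_n$ and $\alpha_n\to\lambda_{n-1}$. The equation

$$s_{n+1}-s_n=\lambda_{n-1}\gamma_{n-1}-2\lambda_n\gamma_n+t_nk_n-\alpha_{n+1}k_{n+1} \tag{25}$$

has an antiperiodic right side $f_n$, so it has the unique antiperiodic solution $s_n=-\frac12(f_n+f_{n+1})$. By (23), $s_n\to\sigma_n$. Thus, for sufficiently small $\varepsilon$:

- $\alpha_n>\max\{0,t_n\}$ for all $n$, and $t_1<0$;
- inequalities (24) hold with $s$ in place of $\sigma$;
- $s_0$ and $s_1$ are linearly independent over $\mathbb R$, and the real-linear mapping $T$ with $Ts_n=\gamma_n$ is monotone and has norm at most $L$.

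The last property holds because $T$ tends to multiplication by $Z$, where $\operatorname{Re}Z>0$ and $|Z|<L$. Define

$$y_n=(\varepsilon s_n,\varepsilon^2h_n),\qquad x_n=y_n+\lambda_{n-1}g_{n-1}+\alpha_n\nu_n,$$

$$A(s,h)=(Ts,1),\qquad C=\bigcap_{n=0}^3\{x:(\nu_n,x-y_n)\le0\}.$$

The mapping $A$ is monotone and $L$-Lipschitz, and $Ay_n=g_n$. The set $C$ is the epigraph of an even convex piecewise affine function $F$ on $\mathbb C$. Hence $(0,F(0))\in VI(A,C)$.

By the second property above, all $y_n$ lie in $C$, and $\nu_n\in N_C(y_n)$. Therefore $y_n=P_C(x_n-\lambda_{n-1}Ay_{n-1})$, and the half-space in (2) is $H_n=\{x:(\nu_n,x-y_n)\le0\}$. Since $\alpha_n>t_n$,

$$P_{H_n}(x_n-\lambda_ng_n)=y_n+\lambda_{n-1}g_{n-1}-\lambda_ng_n+t_n\nu_n=x_{n+1}. \tag{26}$$

The last equality follows from (25) in the complex coordinate and from the definition of $\alpha_{n+1}$ in the real one. Thus $(x_n,y_n)$ is a 4-periodic orbit of (2), and $y_2\ne y_0$.

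*Initialization.* Put $\hat x_1=y_1+g_0+\frac12\alpha_1\nu_1$ and $\hat x_0=\hat x_1+g_0$. As $\varepsilon\to0$, these points tend to $(0,\frac12)$ and $(0,\frac32)$, so they belong to $C$ for small $\varepsilon$. Started from $\hat x_0,y_0$, Algorithm 1 produces $\hat x_1$, $y_1$, and the same half-space $H_1$. Since $\frac12\alpha_1>t_1$, the computation in (26) shows that its next point is $x_2$. From then on it follows the cycle.

(b) Here $Ax=Zx$ with $Z=iL$. For $n\ge1$, we have $y_n=2x_n-x_{n-1}$, and so

$$\begin{pmatrix}x_{n+1}\\x_n\end{pmatrix}=\begin{pmatrix}1-2\lambda_nZ&\lambda_nZ\\1&0\end{pmatrix}\begin{pmatrix}x_n\\x_{n-1}\end{pmatrix}.$$

The product of these matrices over one period has determinant $L^4$. Since $\rho+1/\rho=4$, its trace is

$$\Theta=(1-2Z)^2(1-2Z+4Z^2)+2Z^2=1-18L^2+16L^4-i(6L-24L^3).$$

Consequently,

$$|\Theta|^2=1+68L^4+256L^8>(1+L^4)^2.$$

If both eigenvalues $\omega_1,\omega_2$ lay in the closed unit disk, we would have $|\Theta|\le|\omega_1|+|\omega_2|\le1+|\omega_1\omega_2|=1+L^4$. Hence one of them lies outside it. Since $x_1=x_0-Zy_0$, the initial points can be chosen so that $(x_1,x_0)$ is a corresponding eigenvector. ∎

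**Comment 1.** Theorems 2 and 3(a) give a corrected form of the comment in [4]. Fix $\rho\ge1$ and consider all step sequences with $\sup\lambda_n\le\rho\inf\lambda_n$. Some positive bound on $L\sup\lambda_n$ guarantees the convergence of (2), for all these sequences and all problems (1) under our assumptions, if and only if $\rho<(3+\sqrt5)/2$.

**Comment 2.** The failure is tied to the indexing in (2). If $y_n$ and $H_n$ are formed with $\lambda_n$ instead of $\lambda_{n-1}$, the argument of [4] works for arbitrary steps in $[a,b]\subset(0,1/(3L))$. In that process, however, $\lambda_n$ must be fixed before $Ay_n$ is known.

**Comment 3.** Sharpness is claimed for the oscillation bounds, not for the bounds on $bL$. For $a=b$, condition (21) becomes $\lambda<1/(2L)$, which is familiar for methods of this type [7, 9]. We do not know whether the constant $c$ in Theorem 1 can be chosen independently of $a/b$.

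In summary, for small steps the Malitsky–Semenov process tolerates any fixed factor between neighboring steps below $(3+\sqrt5)/2$, and the Popov process tolerates any fixed factor below $2+\sqrt3$. In particular, when $\lambda L$ is small, Algorithm 2 converges on the problem of Theorem 3(a) with the same steps and initial points for which Algorithm 1 cycles.
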